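# How Much Mixing Does Regularization Transfer? An Iterated-Modulus Law for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward a mixing reference policy makes the average-reward Bellman operator contract, but the known rate depends on the span of the unknown solution. We ask what the temperature $\tau$ and the Doeblin constants $(m,\beta)$ of the reference policy guarantee by themselves, and we answer for $f$-divergence regularizers. Above a temperature of order $m/\beta$, the solution span, the contraction time and the mixing time of the optimal policy are all $O(m/\beta)$, on any state space. Below that order, divergences with a bounded regularization modulus, including the reverse KL, guarantee nothing. For all other divergences, the worst-case span as $\tau\to0$ is obtained by applying the inverse modulus $m-1$ times to $(1+o(1))/\beta$. For the forward KL, the worst-case span and mixing time are therefore towers of exactly $m-1$ exponentials with top $(1+o(1))/(\beta\tau)$. For a fixed finite MDP with generic rewards, we identify the height and the top of its tower through a nested sequence of linear programs.

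## 1 Introduction

Average-reward reinforcement learning has no discount factor to make its Bellman operator contract, so contraction has to come from mixing. Roger, Bodmer, Qian and Riviere (2026) showed that one mixing policy is enough. If a reference policy $\mu$ satisfies an $m$-step Doeblin condition with minorizing measure $\beta\nu$, regularizing toward $\mu$ gives the effective horizon $m/(\beta\gamma_\Omega(R)^{m-1})$. Here $\gamma_\Omega$ is the *domination profile* of the regularizer, and $R$ bounds the action span of the iterates and of the solution. A second quantity, the *regularization modulus* $\Lambda_\Omega$, bounds the bias.

However, $R$ depends on the solution. Its available bound is of order $m/(\beta\nu_{\min})\ge m|\mathcal S|/\beta$, so for the reverse KL the resulting bound on the horizon is exponential in the number of states. There is no such bound when $\mu$ has transient states or the state space is continuous. Roger et al. can avoid $R$ by imposing a hard floor on the policy, but this does not say what the divergence itself achieves. This leads to our question:

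> *What do the mixing constants of the reference policy and the temperature guarantee about the regularized problem when nothing else is known about the MDP?*

The answer is governed by the modulus, the quantity introduced to measure bias. We work with a version $\lambda$ of it that does not depend on $\mu$. Our contributions are:

- **Contraction without dependence on the state space.** A convexity argument bounds the solution span, the contraction time and the mixing time in terms of $m$, $\beta$, $\tau$ and the divergence alone (Theorem 1).
- **The exact low-temperature law.** When $\lambda$ is unbounded, applying it $m-1$ times to the worst-case span gives $1/\beta+o(1)$ (Theorem 2). This yields a tower of exponentials for the forward KL, and a power of $1/\tau$ with exponent exponential in $m$ for $\alpha$-divergences with $\alpha<0$.
- **A threshold at temperature $m/\beta$.** Above this order, every divergence preserves mixing up to a constant factor. Below it, a finite guarantee exists if and only if the modulus is unbounded (Theorem 3).
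- **The law for a fixed MDP.** For an individual finite MDP, the number of iterations of $\lambda$ is an integer computable in polynomial time (Theorem 4).

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Regularized MDPs

The state space $\mathcal S$ is any measurable space, the action set $\mathcal A$ is finite, and rewards lie in $[0,1]$. Value functions are bounded and measurable. Throughout, $\|V\|:=\sup V-\inf V$ is the **span** seminorm. We write $PV(s,a):=\int V\,dp(\cdot|s,a)$. A policy $\pi$ has state kernel $P_\pi$ and state–action kernel $K_\pi$.

Fix a full-support policy $\mu$. Let $f$ be twice continuously differentiable on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. Set $f(0):=\lim_{u\downarrow0}f(u)$, and call $f$ a *barrier* if $f(0)=\infty$. Define
$$\Omega_s(\pi):=\sum_a\mu(a|s)\,f\!\Big(\frac{\pi(a)}{\mu(a|s)}\Big),\qquad \Omega^*(Q)(s):=\max_{\pi\in\Delta(\mathcal A)}\{\langle\pi,Q(s,\cdot)\rangle-\tau\Omega_s(\pi)\}.$$
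The maximizer, called the greedy policy, is unique and continuous in $Q(s,\cdot)$. The value is measurable in $s$, as a supremum over a countable dense set of policies, and so is the greedy policy, which is its gradient.

We use the state-value operator $\mathcal BV:=\Omega^*(r+PV)$. It is monotone, convex and commutes with adding constants, so it is nonexpansive in span. It satisfies $P_\mu V\le\mathcal BV\le1+\sup V$.

A *solution* is a pair with $\mathcal BV^*=V^*+\rho$; necessarily $\rho\in[0,1]$. Then $Q^*:=r+PV^*-\rho$ satisfies $V^*=\Omega^*(Q^*)$ and $\|V^*\|\le\|Q^*\|\le\|V^*\|+1$. With $\pi^*$ greedy for $Q^*$, put
$$t_{\rm mix}:=\min\{k\ge1:\ \|P_{\pi^*}^kw\|\le\tfrac12\|w\|\ \text{ for all }w\}.$$
This is the first time at which any two rows of $P_{\pi^*}^k$ are within $1/2$ in total variation.

### 2.2 The modulus

For $x\ge0$, define
$$\lambda(x):=\min_{u\ge0}\{ux+\tau f(u)\},\qquad \lambda_k:=\underbrace{\lambda\circ\dots\circ\lambda}_{k\text{ times}},\qquad\lambda_0:=\mathrm{id}.$$
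The function $\lambda$ belongs to the class $\mathcal L$ of concave nondecreasing functions on $[0,\infty)$ with $0\le L(x)\le x$. Its supremum is $\tau f(0)$, so it is a bijection of $[0,\infty)$ exactly when $f$ is a barrier. For fixed $x$, $\lambda(x)\to0$ as $\tau\to0$.

We also need the constant
$$\sigma:=\inf_{u>0,\,u\ne1}\frac{f(u)}{\mathrm{Hub}(u-1)},\qquad \mathrm{Hub}(t):=\max_{|z|\le1}\{zt-z^2/2\}.$$
It is positive because $f''(1)>0$, $f$ vanishes only at $1$, and $f$ grows at least linearly.

## 3 Transfer of Mixing through the Modulus

This section gives the upper bounds. Proofs are in Appendix A.

### 3.1 Reference policy

**Assumption 1 ($m$-step Doeblin mixing).** There are $m\ge1$, $\beta\in(0,1]$ and a probability measure $\nu$ such that, from every pair $(s_0,a_0)$, the law of $s_m$ under $\mu$ dominates $\beta\nu$.

This is the assumption of Roger et al. without finiteness of $\mathcal S$ or full support of $\nu$.

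### 3.2 Contraction

For $x\in\mathbb R^{\mathcal A}$, let $\Psi_s(x):=\min_\pi\{\langle\pi,x\rangle+\tau\Omega_s(\pi)\}$ be the least cost of facing the action penalties $x$. Thus $\Omega^*(-x)=-\Psi(x)$. Define
$$\varphi(t):=tf(1/t),\qquad \psi(x):=\bar x-\frac{\bar x^2}{2\sigma\tau}\quad\text{with }\bar x:=\min\{x,\sigma\tau\}.$$

**Lemma 1 (One decision).** For $x\in[0,\infty)^{\mathcal A}$:

1. $\Psi_s(x)\ge\sum_a\mu(a|s)\lambda(x_a)$.
2. If $x_{a_0}=0$, then $\Psi_s(x)\le\sum_a\mu(a|s)\lambda(x_a)+\tau\varphi(\mu(a_0|s))$.
3. $\psi(\Psi_s(x))\ge\sum_a\mu(a|s)\psi(x_a)$.

In a finite MDP with at least two states, $\Lambda_\Omega(R)$ is the largest value of $\Psi_s(x)$ with $\min x=0$ and $\max x\le R$. The first two items therefore give
$$(1-\mu_{\min})\lambda(R)\le\Lambda_\Omega(R)\le\lambda(R)+\tau\varphi(\mu_{\min}),$$
which is why we call $\lambda$ the modulus.

**Definition 1 (Transfer function).** A function $L\in\mathcal L$ is a *transfer function* if $(\Psi P)^my\ge\beta\int L(y)\,d\nu$ for every bounded $y\ge0$ on $\mathcal S$.

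In words, a policy that faces the penalty $y$ after $m$ steps pays at least $\beta\int L(y)\,d\nu$ in penalty and regularization combined.

**Lemma 2 (Several decisions).** Under Assumption 1, both $\lambda_{m-1}$ and $\psi$ are transfer functions.

**Theorem 1 (Contraction and mixing).** Let Assumption 1 hold, let $L$ be a transfer function, and let $\beta L(H)\ge3m$. Put $N:=m\lceil5H/m\rceil\le6H$. Then:

1. $\mathcal B^N$ maps the ball $\{\|V\|\le H\}$ into itself and contracts it by a factor $1/2$ in span.
2. A solution exists, $V^*$ is unique up to a constant, and $\|V^*\|\le H$.
3. $t_{\rm mix}\le N$.

In particular, one may take
$$H=\lambda_{m-1}^{-1}(3m/\beta)\ \text{ if $f$ is a barrier},\qquad H=6m/\beta\ \text{ if }\tau\ge\frac{6m}{\sigma\beta}.$$

The proof uses no lower bound on action probabilities. Keeping two trajectories apart costs regularization in every block of $m$ steps, and the rewards cannot pay for it indefinitely.

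### 3.3 Finite-time guarantees

**Corollary 1 ($Q$-iteration and $Q$-learning).** In the setting of Theorem 1, let $0<\varepsilon\le H$. Regularized $Q$-iteration from $Q_0=0$ reaches $\|Q_t-Q^*\|\le\varepsilon$ in $O(H\log(2H/\varepsilon))$ sweeps. If $\mathcal S$ is finite, synchronous $Q$-learning with unit step size and fresh batches does so with probability $1-\delta$ from $\tilde O(|\mathcal S||\mathcal A|H^5/\varepsilon^2)$ transitions.

Conversely, a sweep of either algorithm increases the span of the table by at most one. Halving the initial error therefore takes at least $\|V^*\|/2$ sweeps, and the lower bounds below apply to both algorithms.

## 4 Sharp Bounds on the Effective Horizon

Let $\mathfrak M(m,\beta)$ be the class studied by Roger et al.: finite MDPs with a reference policy that satisfies Assumption 1 for a full-support $\nu$. Solutions exist in this class by their Theorem G.1 and Remark F.1. Taking suprema over the class and over solutions, define
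$$\mathsf S:=\sup\|V^*\|,\qquad \mathsf T:=\sup t_{\rm mix}.$$
Both depend only on $(f,m,\beta,\tau)$. Our lower bounds use two actions and at most $m+1$ states. Proofs are in Appendix B.

### 4.1 Low temperature

**Theorem 2 (Iterated-modulus law).** Let $f$ be a barrier, $m\ge2$ and $\beta\in(0,1)$. Then
$$\lim_{\tau\to0}\lambda_{m-1}(\mathsf S)=\frac1\beta,\qquad \liminf_{\tau\to0}\lambda_{m-1}(2\mathsf T)\ge\frac1\beta.$$
At every temperature, $\lambda_{m-1}(\mathsf S)\le(1+2m\lambda(1))/\beta$ and $\lambda_{m-1}(\mathsf T/6)\le3m/\beta$.

To see why $\lambda$ is iterated, consider a trap whose relative value is $-R$. A state with one action leading into the trap costs about $\lambda(R)$ per visit, so it is itself a trap of depth $\lambda(R)$. The state before it costs $\lambda_2(R)$, and so on. The value $R$ grows until the cost at the outermost state offsets the reward gained by staying out. Assumption 1 permits $m-1$ such layers.

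### 4.2 The threshold temperature

**Theorem 3 (Threshold).** Let $m\ge2$ and $\beta<1/4$.

1. If $\tau\ge6m/(\sigma\beta)$, then $\mathsf S$ and $\mathsf T$ lie in $[m/(16\beta),\,36m/\beta]$.
2. If $f$ is not a barrier and $\tau\le m/\big(8\beta(f(0)+f(2))\big)$, then $\mathsf S=\mathsf T=\infty$.

Consequently, $\mathsf S$ and $\mathsf T$ are finite at every temperature if and only if $\lambda$ is unbounded.

### 4.3 A fixed MDP

Now fix a finite MDP satisfying Assumption 1, with transient states allowed. The chain $P_\mu$ has a unique recurrent class $C$, and no action leaves $C$.

Write $\Delta w(s,a):=Pw(s,a)-w(s)$. A *flow on* $X\subseteq\mathcal S$ is a stationary state–action distribution on $X\times\mathcal A$, that is, a probability vector $\omega$ there with $\langle\omega,\Delta w\rangle=0$ for all $w\in\mathbb R^{\mathcal S}$. Let $g$ be the largest reward $\langle\omega,r\rangle$ of a flow on $C$.

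**Definition 2 (Depth).** Set $X_1:=\mathcal S\setminus C$. A pair in $X_j\times\mathcal A$ is *$j$-safe* if some flow on $X_j$ gives it positive mass. Let $X_{j+1}$ consist of the states of $X_j$ at which every action is $j$-safe. Let $g_j$ be the largest reward of a flow on $X_j$, or $-\infty$ if there is none. The *depth* is $d:=\#\{j\ge1:g_j>g\}$.

The sets $X_j$ decrease strictly until they are empty, since otherwise $P_\mu$ would have a closed set outside $C$. We assume $g_j\ne g$ for every $j$. This excludes a null set of rewards, because shifting the rewards on $C$ moves $g$ and no $g_j$.

If $d\ge1$, let $q(s)$ be the $\mu$-probability of the actions at $s\in X_d$ that are not $d$-safe, and set
$$c^*:=\max\Big\{\frac{\langle\omega,r\rangle-g}{\langle\omega,q\rangle}:\ \omega\text{ a flow on }X_d,\ \langle\omega,q\rangle>0\Big\}\in(0,\infty).$$
Both $d$ and $c^*$ can be computed by polynomially many linear programs.

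**Theorem 4 (Law for a fixed MDP).** Let $f$ be a barrier and let $\tau\to0$. If $d=0$, then $\|V^*\|=O(1)$. If $d\ge1$, then $\lambda_d(\|V^*\|)=\Theta(1)$, and for the forward KL, $\lambda_d(\|V^*\|)\to c^*$. In the latter case,
$$\|V^*\|=\exp^{\circ d}\Big(\frac{c^*+o(1)}{\tau}\Big),$$
where $\exp^{\circ d}$ is the $d$-fold exponential.

## 5 Instances

The $\alpha$-divergence has generator $f(u)=(u^\alpha-\alpha u+\alpha-1)/(\alpha(\alpha-1))$. Its limits at $\alpha=1$ and $\alpha=0$ are the reverse and forward KL. It is a barrier exactly when $\alpha\le0$. For $\alpha<0$, put $\kappa:=1+1/|\alpha|$. Let $\mathrm{tow}(k)$ be a tower of $k$ twos.

**Corollary 2 ($\alpha$-divergences).** Let $m\ge2$ and $\beta<1/4$. Both $\mathsf S$ and $\mathsf T$ satisfy the last three rows of Table 1, with $c_\alpha>0$ depending only on $\alpha$. In the last row, $m$ and $\beta$ are fixed.

**Table 1.** Modulus, and worst-case span and mixing time.

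| | $\alpha>0$ | $\alpha=0$ | $\alpha<0$ |
|---|---|---|---|
| $\lambda(x)$ | at most $\tau/\alpha$ | $\tau\log(1+x/\tau)$ | $\frac{\tau}{-\alpha}\big[(1+\frac{(1-\alpha)x}{\tau})^{1/\kappa}-1\big]$ |
| $\tau\ge6m/(\sigma\beta)$ | $\Theta(m/\beta)$ | $\Theta(m/\beta)$ | $\Theta(m/\beta)$ |
| $\tau\le c_\alpha m/\beta$ | $\infty$ | finite, $\ge\mathrm{tow}(\lfloor m/2\rfloor)$ | finite, $\ge\frac14\,2^{\kappa^{\lfloor m/2\rfloor}}$ |
| $\tau\to0$ | $\infty$ | $\exp^{\circ(m-1)}\big(\frac{1+o(1)}{\beta\tau}\big)$ | $\Theta\big(\tau^{1-\kappa^{m-1}}\big)$ |

Roger et al. single out $0<\alpha\le1$, where the domination profile is positive and the modulus is bounded. Table 1 shows what the bounded modulus costs: below the threshold, no divergence in this range passes on any quantitative mixing guarantee from $\mu$. The barriers always do, but their guarantees deteriorate at the same order of temperature.

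## 6 Related Work

**Table 2.** Order of the number of Bellman updates that suffices to halve the error from $Q_0=0$. Here $U:=1+m/(\beta\nu_{\min})$.

| Result | Setting | Bound |
|---|---|---|
| Roger et al. (2026), App. G.3 | finite $\mathcal S$, $\nu_{\min}>0$, $\gamma_\Omega>0$ | $m/(\beta\gamma_\Omega(3U)^{m-1})$ |
| Roger et al. (2026), App. G.5 | hard floor $\pi\ge\epsilon\mu$ | $m/(\beta\epsilon^{m-1})$ |
| **Theorem 1** | any $\mathcal S$ and $f$, $\tau\ge6m/(\sigma\beta)$ | $m/\beta$ |
| **Theorem 1** | any $\mathcal S$ and $\tau$, barrier $f$ | $\lambda_{m-1}^{-1}(3m/\beta)$ |

**Contraction from regularization.** The setting, the domination profile and the modulus are due to Roger et al. (2026), who build on Geist et al. (2019). Even with a radius of order $m/\beta$ substituted into it, their reverse-KL bound is exponential in $m$ when $\tau$ is of order $m/\beta$. Akbaş et al. (2026) treat entropy regularization under one-step minorization, where the policy plays no role in mixing. Zurek and Chen (2026) study an instance-dependent condition number for the unregularized equation. For uniform $\mu$, the forward KL is the log barrier of Agarwal et al. (2021).

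**Risk-sensitive control.** The map $\Psi_s$ is an optimized certainty equivalent, and Lemma 1.1 is an instance of the duality of Ben-Tal and Teboulle (2007). With deterministic transitions, the reverse-KL equation is a multiplicative Poisson equation. Kontoyiannis and Meyn (2003) solve that equation for small rewards, and Pitera and Stettner (2023) give a sharp smallness condition under mixing. The existence of a threshold for the reverse KL thus has a precedent. Shen et al. (2014) solve nonlinear Poisson equations by finding an invariant ball and then a contraction, a plan that Theorem 1 also follows. They assume Doeblin-type conditions on the nonlinear map itself. We know of no earlier counterpart of Theorems 2 and 4.

**Tools.** Lemma 1.3 serves the same purpose as the approximate chain rule for the Hellinger distance (Jayram, 2009). Safe pairs are those in end components (de Alfaro, 1997). The nested dual certificates behind Theorem 4 resemble those that determine singularity degree in conic programming (Sturm, 2000).

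## 7 Discussion and Limitations

We locate the threshold only up to a factor depending on $f$. For $\alpha<0$, Theorem 2 determines the leading constant of $\mathsf S$ but only the order of $\mathsf T$. Theorem 4 excludes ties, and we do not claim that the exponent in Corollary 1 is optimal. Our results do not improve single-trajectory coverage, which must depend on how rarely states can be reached.

Uniform transfer also has a cost in bias. In the MDP of Appendix B.1, a policy that avoids the trap earns $1$ per step, while a barrier gives regularized gain $0$ at every temperature. A bounded modulus lets the learner avoid a region that $\mu$ visits, and a barrier eventually forces it there.

## Appendix A. Proofs for Section 3

The class $\mathcal L$ contains $\psi$ and is closed under composition. Each $L\in\mathcal L$ is 1-Lipschitz and subadditive, and satisfies $L(Mx)\le ML(x)$ for $M\ge1$. We write $\nu[y]:=\int y\,d\nu$.

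### A.1 Proof of Lemma 1

Write $\mu_a:=\mu(a|s)$ and $u_a:=\pi(a)/\mu_a$. The objective defining $\Psi_s(x)$ is $\sum_a\mu_a(u_ax_a+\tau f(u_a))$, subject to $\sum_a\mu_au_a=1$.

*Item 1.* Minimize each term separately.

*Item 2.* For $a\ne a_0$, choose $u_a\in[0,1]$ attaining $\lambda(x_a)$, and put the remaining mass on $a_0$. Then $1\le u_{a_0}\le1/\mu_{a_0}$, and $f$ is increasing on this interval.

*Item 3.* Truncating $x$ at $\sigma\tau$ does not increase the left side and preserves the right side. So assume $x\in[0,\sigma\tau]^{\mathcal A}$, with mean $e$ and variance $v$ under $\mu$. By the definition of $\sigma$,
$$\tau f(u)\ge z(u-1)-\frac{z^2}{2\sigma\tau}\qquad\text{for }|z|\le\sigma\tau.$$
Taking $z=e-x_a$ and summing gives $\Psi_s(x)\ge e-v/(2\sigma\tau)$. Since $\Psi_s(x)\ge0$ and $\psi$ is nondecreasing and 1-Lipschitz,
$$\psi(\Psi_s(x))\ge\psi(e)-\frac{v}{2\sigma\tau}=\sum_a\mu_a\psi(x_a).\qquad\square$$

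### A.2 Proof of Lemma 2

Let $x_1:=Py$ and $x_{k+1}:=P\Psi(x_k)$. Then $(\Psi P)^my=\Psi(x_m)\ge\inf x_m$. Assumption 1 says that $K_\mu^{m-1}Pz\ge\beta\nu[z]$ for every $z\ge0$.

Lemma 1.1 gives $x_{k+1}\ge K_\mu\lambda(x_k)$. By induction and Jensen's inequality, $x_k\ge K_\mu^{k-1}P\lambda_{k-1}(y)$. Taking $k=m$ proves the claim for $\lambda_{m-1}$.

Jensen's inequality and Lemma 1.3 give $\psi(x_1)\ge P\psi(y)$ and $\psi(x_{k+1})\ge K_\mu\psi(x_k)$. Hence $x_m\ge\psi(x_m)\ge K_\mu^{m-1}P\psi(y)$, which proves the claim for $\psi$. $\square$

### A.3 Proof of Theorem 1

Since $H\ge\beta L(H)\ge3m$, we have $5H\le N\le6H$.

*An invariant ball.* Iterating $\mathcal BV\le1-\Psi(P(-V))$ and using Definition 1, we get for every $F$
$$\sup\mathcal B^mF\le\sup F+m-\beta\nu[L(\sup F-F)].\tag{A.1}$$
Also $\mathcal B^mF\ge P_\mu^mF\ge\inf F+\beta\nu[F-\inf F]$. Pointwise, $L(\sup F-F)+(F-\inf F)\ge L(\|F\|)$. Therefore
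$$\|\mathcal B^mF\|\le\|F\|-\beta L(\|F\|)+m.$$
The right side is nondecreasing in $\|F\|$, so $\mathcal B^m$ preserves the ball of radius $H$.

*A halving claim.* Let $\|U\|,\|U'\|\le H$, and put $U_k:=\mathcal B^kU$ and $U'_k:=\mathcal B^kU'$. Let $w_k$ be functions with nonincreasing spans and $\|w_0\|=6H$. Suppose that
$$F_k:=U'_k+w_k,\qquad G_k:=U_k-w_k$$
satisfy $F_{k+1}\le\mathcal BF_k$ and $G_{k+1}\le\mathcal BG_k$. We claim that $\|w_N\|\le3H$.

Suppose not, so that $\|w_k\|>3H$ for all $k\le N$. Then
$$A_k:=\sup F_k+\sup G_k\ge\inf U_k+\inf U'_k+\|w_k\|>\inf U_k+\inf U'_k+3H.\tag{A.2}$$
When $m$ divides $k$, both $U_k$ and $U'_k$ have span at most $H$. Hence, pointwise,
$$(\sup F_k-F_k)+(\sup G_k-G_k)=A_k-U_k-U'_k\ge H.$$
Add (A.1) for $F_k$ and for $G_k$, and use subadditivity of $L$. This gives
$$A_{k+m}\le A_k+2m-\beta L(H)\le A_k-m.$$
Consequently,
$$A_N\le A_0-N\le\sup U+\sup U'+6H-5H\le\inf U+\inf U'+3H.$$
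Since $\mathcal B$ never decreases the infimum, this contradicts (A.2) at $k=N$.

*Item 1.* If $\|U-U'\|>0$, take $w_k:=t(U_k-U'_k)$ with $t:=6H/\|U-U'\|\ge3$. These spans are nonincreasing by nonexpansiveness. Since $U_k=\frac1tF_k+(1-\frac1t)U'_k$, convexity gives
$$U_{k+1}\le\tfrac1t\mathcal BF_k+(1-\tfrac1t)U'_{k+1},$$
which is $F_{k+1}\le\mathcal BF_k$. The argument for $G_k$ is symmetric. The claim yields $\|U_N-U'_N\|\le\frac12\|U-U'\|$.

*Item 2.* Bounded measurable functions modulo constants form a Banach space under the span. So $\mathcal B^N$ has a fixed point $V^*$, modulo constants, in the ball.

Any two such fixed points, in the ball or not, lie in a ball of some radius $H'\ge H$. Item 1 applies to that ball with some $N'$. The map $\mathcal B^{NN'}$ fixes both points and at least halves their distance, so they coincide. Since $\mathcal BV^*$ is also a fixed point of $\mathcal B^N$, it equals $V^*$ up to a constant. Every solution is a fixed point of $\mathcal B^N$, which gives uniqueness.

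*Item 3.* Take $U=U'=V^*$ and $w_k:=P_{\pi^*}^kw$ with $\|w\|=6H$. The claim applies because $\mathcal B(V^*+z)\ge V^*+\rho+P_{\pi^*}z$ for every $z$. Rescaling covers all $w$.

The two stated choices of $H$ follow from Lemma 2, using $\psi(H)\ge H/2$ for $H\le\sigma\tau$. $\square$

### A.4 Proof of Corollary 1

Put $V_t:=\Omega^*(Q_t)$, so that $V_0=0$. For $Q$-iteration, $V_t=\mathcal B^t0$ and $\|Q_{t+1}-Q^*\|\le\|V_t-V^*\|\le2^{-\lfloor t/N\rfloor}H$.

For $Q$-learning, $Q_{t+1}=r+\hat P_tV_t$, where $\hat P_t$ uses $B$ fresh samples per pair. Run $T$ sweeps and let $\iota:=\log(2|\mathcal S||\mathcal A|T/\delta)$. By Hoeffding's inequality, with probability $1-\delta$, for all $t<T$,
$$\|V_{t+1}-\mathcal BV_t\|\le\|(\hat P_t-P)V_t\|\le\|V_t\|\sqrt{2\iota/B}.$$
Apply Theorem 1 at radius $3H$, with block length $N'\le18H$. Choose $B=O(H^4\iota/\varepsilon^2)$ so that $3HN'\sqrt{2\iota/B}\le\varepsilon/8$.

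Let $e_t:=\|V_t-V^*\|$. As long as $e_t\le2H$, we have $\|V_t\|\le3H$, and nonexpansiveness bounds the noise accumulated within a block by $\varepsilon/8$. Thus $e_t\le e_{jN'}+\varepsilon/8$ within block $j$, and $e_{(j+1)N'}\le e_{jN'}/2+\varepsilon/8$. By induction, $e_t\le2H$ throughout and $e_{jN'}\le2^{-j}H+\varepsilon/4$. It suffices to take $T=N'\lceil\log_2(4H/\varepsilon)\rceil+1$. $\square$

## Appendix B. Proofs for Section 4

### B.1 The lower-bound construction

**Lemma B.1.** Let $1\le d<m$ and $b,\theta\in(0,1)$ satisfy $\beta':=(1-(1-b)^{m-d})\theta^d>\beta$. If $\mathsf S$ or $\mathsf T$ is finite, there are numbers
$$1/b=z_1\le\dots\le z_{d+1}\le\min\{\mathsf S,2\mathsf T\}$$
such that
$$z_j\le\lambda(z_{j+1})+\tau\varphi(1-\theta)\qquad(1\le j\le d).\tag{B.1}$$

*Proof.* The states are $0,\dots,d+1$, and the actions are *back* and *forward*. The reference policy plays forward with probability $\theta$. Let $\xi:=(1-b)\delta_0+b\delta_1$.

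- From state $0$, both actions lead to $\xi$.
- From a state $1\le j\le d$, back leads to $\xi$ and forward leads to $j+1$.
- The trap $d+1$ is absorbing and has reward $0$. All other rewards are $1$.

*The Doeblin condition.* Every transition avoids state $0$ with probability at least $b$. So a nonzero state is visited at one of the times $1,\dots,m-d$ with probability at least $1-(1-b)^{m-d}$. From there, at most $d$ forward moves reach the trap. Thus $s_m=d+1$ with probability at least $\beta'$.

Replace $p$ by $(1-\epsilon)p+\epsilon\,\mathrm{unif}$. The law of $s_m$ then dominates $(1-\epsilon)^m\beta'\delta_{d+1}+\epsilon\,\mathrm{unif}$. For small $\epsilon>0$, the perturbed MDP therefore lies in $\mathfrak M(m,\beta)$. Let $V_\epsilon$ be a solution with $V_\epsilon(0)=0$.

*Passing to the limit.* The $V_\epsilon$ are uniformly bounded if $\mathsf S<\infty$, which by Theorem 1 covers all barriers. In the remaining case, $f(0)<\infty$ and $\mathsf T<\infty$. The regularized reward $\tilde r$ of the greedy policy is then bounded uniformly in $\epsilon$. Iterating $V_\epsilon=\tilde r-\rho+P_{\pi^*}V_\epsilon$ for $t_{\rm mix}$ steps gives $\|V_\epsilon\|\le2\mathsf T\|\tilde r\|$.

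In both cases, a subsequence converges to a solution $V$ of the unperturbed MDP, with $\|V\|\le\mathsf S$. The greedy policies converge too.

*The recursion.* The equation at the trap gives $\rho=0$. Put $y_j:=\xi[V]-V(j)$. The other equations read
$$y_0=-1,\qquad y_j+1=\Psi_j(0,y_{j+1})\quad(1\le j\le d).$$
Since $\xi[y]=0$, we have $y_1=1/b-1>0$. Since $\Psi_j(0,y)\le\theta y$, the $y_j$ increase. Thus $z_j:=y_j+1$ satisfies $z_1=1/b$ and $z_{d+1}=\|V\|$. Lemma 1.2 gives (B.1).

*Mixing.* The greedy policy $\pi$ of $V$ satisfies $P_\pi V\ge V-1$, and the trap is absorbing. Hence $\|P_\pi^kV\|\ge\|V\|-k>\|V\|/2$ for every integer $k<\|V\|/2$. These finitely many strict inequalities also hold for the perturbed greedy kernels far along the subsequence. Therefore $\mathsf T\ge\|V\|/2$. $\square$

### B.2 Proof of Theorem 2

The upper bound on $\mathsf T$ is Theorem 1.

*Upper bound on $\mathsf S$.* Let $x:=\sup Q^*-Q^*$ and $y:=\sup Q^*-V^*=\Psi(x)$. Both are nonnegative, and
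$$x+1\ge Py\ge K_\mu\lambda(x).$$
Apply $\lambda_k$, subadditivity and Jensen's inequality to get
$$\lambda_k(x)+\lambda_k(1)\ge K_\mu\lambda_{k+1}(x),\qquad \lambda_k(x)+\lambda_k(1)\ge P\lambda_k(y).$$
Chain the first inequality for $k=0,\dots,m-2$ with the second for $k=m-1$. Since $\inf x=0$, Assumption 1 gives
$$\beta\nu[\lambda_{m-1}(y)]\le1+(m-1)\lambda(1).$$
Next let $y':=V^*-\inf V^*$. From $V^*+m\ge P_\mu^mV^*$ we get $\nu[y']\le m/\beta$, and therefore
$$\beta\nu[\lambda_{m-1}(y')]\le\beta\lambda(m/\beta)\le m\lambda(1).$$
As $y+y'\ge\|V^*\|$, subadditivity gives $\beta\lambda_{m-1}(\|V^*\|)\le1+2m\lambda(1)$. The right side tends to $1$ as $\tau\to0$.

*Lower bounds.* Fix $b\in(\beta,1)$, and then $\theta<1$ with $b\theta^{m-1}>\beta$. Apply Lemma B.1 with $d=m-1$. Since $\lambda$ is 1-Lipschitz,
$$1/b\le\lambda_{m-1}(\min\{\mathsf S,2\mathsf T\})+(m-1)\tau\varphi(1-\theta).$$
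Let $\tau\to0$ and then $b\downarrow\beta$. $\square$

### B.3 Proof of Theorem 3

For $1\le d\le m/2$, choose
$$b:=4\beta/(m-d),\qquad\theta:=2^{-1/d}.\tag{B.2}$$
Then $\beta'\ge(1-e^{-4\beta})/2>\beta$, and $z_1=1/b\ge m/(8\beta)>1$.

For item 1, Theorem 1 gives the upper bounds, and Lemma B.1 gives $\min\{\mathsf S,2\mathsf T\}\ge m/(8\beta)$.

For item 2, take $d=1$. If $\mathsf S$ or $\mathsf T$ were finite, (B.1) would give $m/(8\beta)\le\tau(f(0)+f(2)/2)$, contrary to the assumption on $\tau$. The final statement follows from item 2 and Theorem 1. $\square$

### B.4 Proof of Theorem 4

Write $V=V^*$ and $Q=Q^*$. Constants may depend on the MDP and on $f$, but not on $\tau$.

Suppose $d\ge1$. A flow on $X_d$ with $\langle\omega,q\rangle=0$ is a flow on $X_{d+1}$, so its reward is below $g$. The flows on $X_d$ form a polytope, and $g_d>g$. It follows that $c^*$ is positive and attained at a vertex. It also follows that for each $c>c^*$ there is $\delta>0$ with
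$$\langle\omega,r-cq\rangle\le g-\delta\quad\text{for all flows $\omega$ on }X_d.\tag{B.3}$$

We use three facts.

**(a)** If every flow on $X$ satisfies $\langle\omega,\phi\rangle\le t$, then some $w\in\mathbb R^{\mathcal S}$ satisfies $\phi+\Delta w\le t$ on $X\times\mathcal A$. This is Farkas' lemma.

**(b)** Let $\pi$ be a fixed policy, and let $Y$ be closed under $P_\pi$, with $s_0\in Y$ reachable from all of $Y$. If $P_\pi V-V\le\eta$ on $Y$ with $\eta\ge0$, then $V\ge V(s_0)-O(\eta)$ on $Y$. This follows by optional stopping at the hitting time of $s_0$.

**(c)** Truncating $Q(s,\cdot)$ from above at $Q(s,a_0)$ and applying Lemma 1.2 gives, for every pair,
$$r(s,a_0)+\Delta V(s,a_0)-\rho\le\sum_a\mu(a|s)\,\lambda\big((Q(s,a_0)-Q(s,a))_+\big)+O(\tau).\tag{B.4}$$

*Step 1: the recurrent class.* Since $P_\mu V-V\le1$, fact (b) gives
$$\min_{\mathcal S}V\ge\max_CV-O(1).\tag{B.5}$$
So $V$ has bounded span on $C$, and the right side of (B.4) is $o(1)$ there. Integrating (B.4) against an optimal flow on $C$ gives $\rho\ge g-o(1)$.

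Since $\Omega_s\ge0$, we also have $\rho\le\sum_a\pi^*(a|s)(r+\Delta V)(s,a)$. Integrating against a stationary distribution of $\pi^*$ on $C$ gives $\rho\le g$.

*Step 2: the upper bound.* Suppose that $W$ satisfies $\mathcal BW<W+\rho$ outside $C$. If $V-W$ attained its maximum $t$ at some $s\notin C$, monotonicity would give
$$V(s)+\rho\le\mathcal BW(s)+t<V(s)+\rho.$$
So the maximum is attained on $C$, and (B.5) yields $\|V\|\le\|W\|+O(1)$. It remains to construct $W$.

If $d=0$, fact (a) gives a fixed $W$ and $\delta>0$ with $r+\Delta W\le g-\delta$ on $X_1\times\mathcal A$. By Step 1, this $W$ qualifies for small $\tau$, and $\|V\|=O(1)$.

Now let $d\ge1$ and fix $c>c^*$. Let $I_j$ be the indicator of the pairs that are not $j$-safe. Fact (a) and (B.3) give fixed functions $w_1,\dots,w_{d+1}$ with
$$\Delta w_j\le-I_j\ \text{ on }X_j\times\mathcal A\quad(j\le d),\qquad r+\Delta w_{d+1}\le g-\delta+cq\ \text{ on }X_d\times\mathcal A.$$
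Let $M_0:=1+\sum_j\max|\Delta w_j|$ and $M:=(M_0+1)/\mu_{\min}$. Define $R_d,\dots,R_1$ and $W$ by
$$\lambda(R_d)=c,\qquad\lambda(R_j)=MR_{j+1}\quad(j<d),\qquad W:=w_{d+1}+\sum_{j\le d}R_jw_j.$$
For small $\tau$, we have $R_1\ge\dots\ge R_d\ge1$. We bound $\mathcal BW-W=\Omega^*(r+\Delta W)$ with Lemma 1.1 in two cases.

- At $s\in X_j\setminus X_{j+1}$ with $j<d$, we have $r+\Delta W\le M_0R_{j+1}-R_jI_j$, and some action has $I_j=1$. So $\mathcal BW-W\le M_0R_{j+1}-\mu_{\min}\lambda(R_j)<0\le\rho$.
- At $s\in X_d$, we have $r+\Delta W\le g-\delta+cq-R_dI_d$. So $\mathcal BW-W\le g-\delta+cq-q\lambda(R_d)=g-\delta$, which is below $\rho$ for small $\tau$.

Hence $\|V\|=O(R_1)$. By induction, $\lambda_j(\|V\|)=O(R_{j+1})$ for $j<d$. Thus, for a constant $M'\ge1$,
$$\lambda_d(\|V\|)\le\lambda(M'R_d)\le M'c.\tag{B.6}$$

*Step 3: the lower bound.* For $1\le j\le d$, average finitely many flows to obtain a flow on $X_j$ whose support is the set of $j$-safe pairs. Let $\pi_j$ be its conditional law of the action. The state marginal of this flow is stationary for $P_{\pi_j}$, so its support splits into closed irreducible classes. Let $H_j$ be the largest span of $V$ on one of these classes, and put $H_0:=\|V\|$.

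For $s\in X_j$ we have $\|Q(s,\cdot)\|\le1+H_{j-1}$. This is immediate for $j=1$. For $j\ge2$, all actions at $s$ are $(j-1)$-safe, so all successors of $s$ lie in its class under $\pi_{j-1}$.

Average (B.4) over $a_0\sim\pi_j(\cdot|s)$ and apply fact (b) on each class. This gives $H_j=O(1+\lambda(H_{j-1}))$, and therefore
$$H_j=O(1+\lambda_j(\|V\|))\qquad(0\le j\le d).$$
In particular, $H_d=O(1)$ by (B.6).

Now integrate (B.4) against a flow $\omega$ attaining $c^*$, which is supported on $d$-safe pairs. The difference $Q(s,a_0)-Q(s,a)$ is at most $1+H_d=O(1)$ if $(s,a)$ is $d$-safe, and at most $1+H_{d-1}$ otherwise. Since $\rho\le g$,
$$\langle\omega,r\rangle-g\le\langle\omega,q\rangle\,\lambda(1+H_{d-1})+o(1).$$
Thus, for a constant $M''\ge1$,
$$c^*\le\lambda\big(M''\lambda_{d-1}(\|V\|)\big)+o(1)\le M''\lambda_d(\|V\|)+o(1).\tag{B.7}$$
Together, (B.6) and (B.7) give $\lambda_d(\|V\|)=\Theta(1)$.

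*Step 4: the forward KL.* Here $\lambda(x)=\tau\log(1+x/\tau)$, so $\lambda(Mx)\le\lambda(x)+\tau\log M$ for $M\ge1$. The first inequalities in (B.6) and (B.7) then give
$$c^*-o(1)\le\lambda_d(\|V\|)\le c+o(1).$$
Let $c\downarrow c^*$. The tower form follows from (C.1) below. $\square$

## Appendix C. Proof of Corollary 2

For $\alpha\le0$, the minimizer defining $\lambda(x)$ is $u=(1+(1-\alpha)x/\tau)^{-1/(1-\alpha)}$, and it equals $\lambda'(x)$. Integrating gives the first row. For $\alpha>0$, $f(0)=1/\alpha$. The second row and the rest of the first column follow from Theorem 3.

*Third row, $\alpha\le0$.* Use Lemma B.1 with $d=\lfloor m/2\rfloor$ and the parameters (B.2). We have $\varphi\le\sup f'=1/(1-\alpha)\le1$ on $(0,1)$. Put $\zeta_j:=z_j/\tau$. Then $\zeta_1\ge m/(8\beta\tau)$ and $\min\{\mathsf S,2\mathsf T\}\ge z_{d+1}\ge\zeta_{d+1}/\zeta_1$.

For $\alpha=0$, take $c_0=1/32$, so that $\zeta_1\ge4$. By (B.1), $\zeta_{j+1}\ge e^{\zeta_j-1}-1\ge2^{\zeta_j}$. Hence
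$$\zeta_{d+1}/\zeta_1\ge2^{\zeta_d}/\zeta_d\ge\zeta_d\ge\mathrm{tow}(d+1)\ge2\,\mathrm{tow}(d).$$

For $\alpha<0$, there is a constant $\zeta_*\ge1$, depending only on $\alpha$, such that (B.1) and $\zeta_j\ge\zeta_*$ imply
$$\zeta_{j+1}\ge\frac{(1+|\alpha|(\zeta_j-1))^\kappa-1}{1+|\alpha|}\ge\zeta_*(\zeta_j/\zeta_*)^\kappa.$$
Take $c_\alpha=1/(16\zeta_*)$, so that $\zeta_1\ge2\zeta_*$. Then $\zeta_{d+1}/\zeta_1\ge(\zeta_1/\zeta_*)^{\kappa^d-1}\ge2^{\kappa^d-1}$.

*Last row, $\alpha<0$.* For $y$ in a compact subset of $(0,\infty)$, the first row gives $\lambda_k^{-1}(y)=\Theta(\tau^{1-\kappa^k})$. Theorem 2 then gives both claims.

*Last row, $\alpha=0$.* With $E(z):=e^z-1$, we have $\lambda_k^{-1}(y)=\tau E^{\circ k}(y/\tau)$. Taking $k$ logarithms shows that, for fixed $k\ge1$ and $y\to c>0$,
$$\lambda_k^{-1}(y)=\exp^{\circ k}\big((c+o(1))/\tau\big).\tag{C.1}$$
Theorem 2 now gives the asymptotics of $\mathsf S$ and the lower bound on $\mathsf T$.

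For the upper bound on $\mathsf T$, we use Table 1 of Roger et al. (2026): the forward-KL greedy policy of a table with action span at most $R$ dominates $\frac{\tau}{\tau+R}\mu$. With $\gamma:=\tau/(\tau+1+\mathsf S)$, Assumption 1 therefore gives $P_{\pi^*}^m(\cdot|s)\ge\beta\gamma^{m-1}\nu$ for every $s$. Hence $\mathsf T\le m\lceil\beta^{-1}\gamma^{-(m-1)}\rceil$, and
$$\log\mathsf T\le(m-1)\log\mathsf S+O(\log(1/\tau)).$$
For $m=2$ this is the required bound. For $m\ge3$, taking $m-2$ further logarithms absorbs the factor $m-1$. $\square$
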